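# A SHORT PROOF OF A CORRECTED FORM OF NOOR'S CONVERGENCE THEOREM FOR QUASI COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Noor (1988) stated a spectral radius criterion for the convergence of a relaxed projection method for linear quasi complementarity problems over a box, with a Lipschitz obstacle mapping. We give a short proof, based on one scalar inequality and Banach's theorem. It applies whenever no diagonal entry of the scaled matrix $\rho EM$ lies in the interval $(2,\,2/\lambda-2)$, where $0<\lambda\le1$ is the relaxation parameter. This interval is empty for $\lambda\ge\frac12$, and for every value inside it the original statement has a counterexample. The limit solves the quasi variational inequality over the box, which is the complementarity problem when the upper bounds are inactive. We also prove Noor's theorem for strongly monotone Lipschitz mappings under a weaker step size condition.

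**KEY WORDS AND PHRASES.** Implicit complementarity problem, moving set, projected relaxation, weighted maximum norm.

**AMS SUBJECT CLASSIFICATION CODE.** 90C33, 65K15, 49J40.

## 1. INTRODUCTION.

Variational inequalities [2] and complementarity problems [3] are two descriptions of equilibrium under one-sided constraints. Karamardian [4] showed that they agree when the constraint set is a convex cone. Both can be written as fixed point equations involving a projection, and this remains so for the quasi problems, in which the constraint set moves with the solution.

Mangasarian [5] analyzed a general projected relaxation scheme for symmetric linear complementarity problems. Ahn [6,7] treated nonsymmetric matrices and upper bounds. Pang [8] and Noor and Zarae [9] allowed a moving obstacle. Noor [1] combined the moving obstacle with relaxation after the projection. His main result [1, Theorem 4.2] asserts convergence when a certain non-negative matrix $G$ has spectral radius less than one.

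The proof in [1] derives the vector estimate $|u_{k+1}-u_k|\le G|u_k-u_{k-1}|$ from four order properties of the projection. It then bounds the iterates, extracts an accumulation point, and uses a second estimate to get convergence of the whole sequence. The shortest related argument known to us is that of Sengar, Kumar and Deepmala [10, Lemma 5.2], for projected SOR with a fixed obstacle and no relaxation after the projection. It also begins with a vector estimate, which it converts to a weighted maximum norm.

Our proof needs neither the vector estimate nor any subsequence. We observe that each coordinate of a whole step, including the obstacle and the relaxation, is the middle one of three numbers. Its variation is therefore bounded by the larger of two terms instead of their sum, and Banach's theorem applies at once. The underlying principle, that a monotone map commuting with the addition of constants is non-expansive in the maximum norm, is that of Blackwell [11] and Crandall and Tartar [12]. Weighted maximum norms are also standard; see [13].

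Noor's theorem is false as printed, so it cannot be proved without qualification. With the conventions of Section 3, we prove it for all $\frac12\le\lambda\le1$. For $0<\lambda<\frac12$ we prove it when no number $\rho E_{ii}M_{ii}$ lies in $(2,\,2/\lambda-2)$, and we give a counterexample for every excluded value. The range proved includes all parameters for which the computation in [1] is valid, and others for which its vector estimate is false. If finite upper bounds are active, the limit must be understood as a solution of the problem over the box.

Section 2 states the problems and Section 3 the algorithms. Section 4 contains the main proof, the counterexamples, and the nonlinear theorem.

## 2. PRELIMINARIES AND BASIC RESULTS.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean inner product and norm on $\mathbb R^n$, and $\sigma$ for the spectral radius. Inequalities, absolute values, maxima and minima of vectors and matrices are taken entry by entry. For a vector $w>0$ we put
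$$\|x\|_w=\max_i |x_i|/w_i .$$

Let $C\subset\mathbb R^n$ be non-empty, closed and convex, and let $T,m:\mathbb R^n\to\mathbb R^n$. The quasi variational inequality asks for $u$ with
$$u\in m(u)+C,\qquad (T(u),v-u)\ge0\quad\text{for all } v\in m(u)+C. \tag{2.1}$$
The quasi complementarity problem asks for $u$ with
$$u-m(u)\ge0,\qquad T(u)\ge0,\qquad (u-m(u),T(u))=0. \tag{2.2}$$
A *box* is a set $C=[0,b]$ with $0\le b_i\le+\infty$. Thus $\mathbb R^n_+$ is a box. For a box, $P_C(x)=\min\{\max\{x,0\},b\}$.

We use the standard characterization of the projection:
$$p=P_C(x)\iff p\in C\ \text{ and }\ (p-x,c-p)\ge0\ \text{ for all } c\in C. \tag{2.3}$$

## 3. ALGORITHMS.

Throughout, $\rho>0$ and $0<\lambda\le1$. The following lemma is classical, and we include the proof for completeness.

**Lemma 3.1.** *Suppose that $E=I$, or that $C$ is a box and $E$ is a positive diagonal matrix. Then $u$ solves (2.1) if and only if*
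$$u=m(u)+P_C[u-\rho ET(u)-m(u)]. \tag{3.1}$$
*If $C=[0,b]$ and a solution satisfies $u-m(u)<b$, then it solves (2.2). For $C=\mathbb R^n_+$, problems (2.1) and (2.2) are the same.*

PROOF. Put $p=u-m(u)$. By (2.3), equation (3.1) says that $p\in C$ and $(ET(u),c-p)\ge0$ for all $c\in C$. For $E=I$ this is (2.1). For a box, the inequality splits into the scalar conditions
$$E_{ii}T_i(u)(c_i-p_i)\ge0\quad\text{for all } c_i\in[0,b_i],$$
from which the positive factors $E_{ii}$ cancel. When $0\le p_i<b_i$, the $i$-th condition is equivalent to $T_i(u)\ge0$ and $p_iT_i(u)=0$. ∎

The two methods below are Algorithms 3.1 and 3.3 of [1]. The starting point $u_0\in\mathbb R^n$ is arbitrary.

**ALGORITHM 3.1.** For $k=0,1,2,\dots$, set
$$u_{k+1}=(1-\lambda)u_k+\lambda m(u_k)+\lambda P_C[u_k-\rho T(u_k)-m(u_k)].$$

**ALGORITHM 3.2.** Let $T(u)=Mu+q$ and $C=[0,b]$. For $k=0,1,2,\dots$, set $u_{k+1}=F(u_k,u_{k+1})$, where
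$$F(x,y)=(1-\lambda)x+\lambda m(x)+\lambda P_C\big[x-\rho E\{Mx+q+L(y-x)\}-m(x)\big].$$

Here $E$ is a positive diagonal matrix, as in [5,6] and as the argument of [1] requires. The matrix $L$ is strictly lower or strictly upper triangular, so the coordinates of $u_{k+1}$ are determined one after another. No symmetry of $M$ is assumed.

## 4. CONVERGENCE ANALYSIS.

For Algorithm 3.2 we assume, as in [1], that there is a matrix $N\ge0$ with
$$|m(x)-m(x')|\le N|x-x'|\quad\text{for all }x,x'. \tag{4.1}$$
We put
$$R=\lambda\rho E|L|,\qquad S=|I-\lambda\rho E(M-L)|,\qquad d_i=\rho E_{ii}M_{ii}.$$
Thus $S_{ii}=|1-\lambda d_i|$, and Noor's matrix is
$$G=(I-R)^{-1}(2\lambda N+S).$$

**Lemma 4.1.** *For $0\le c\le+\infty$, the function $\varphi(a,z)=\min\{\max\{a,z\},a+c\}$ on $\mathbb R^2$ satisfies*
$$|\varphi(a,z)-\varphi(a',z')|\le\max\{|a-a'|,|z-z'|\}.$$

PROOF. Call the right side $\delta$. Since $\varphi$ is non-decreasing in each variable,
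$$\varphi(a,z)\le\varphi(a'+\delta,z'+\delta)=\varphi(a',z')+\delta .$$
Now exchange the two points. ∎

**THEOREM 4.1.** *Assume (4.1), and suppose that some vector $w>0$ satisfies*
$$Nw<w,\qquad (R+S)w<w. \tag{4.2}$$
*Then problem (2.1), with $T(u)=Mu+q$ and $C=[0,b]$, has exactly one solution $u$. Moreover, there is $\theta<1$ such that every sequence generated by Algorithm 3.2 satisfies*
$$\|u_{k+1}-u\|_w\le\theta\|u_k-u\|_w .$$

PROOF. Put
$$a=(1-\lambda)x+\lambda m(x),\qquad z=x-\lambda\rho E\{Mx+q+L(y-x)\}.$$
The argument of $P_C$ in the definition of $F$ is $(z-a)/\lambda$, so
$$F(x,y)=\min\{\max\{a,z\},\,a+\lambda b\}.$$
Lemma 4.1, applied in each coordinate, gives
$$|F(x,y)-F(x',y')|\le\max\big\{[(1-\lambda)I+\lambda N]\,|x-x'|,\ \ S|x-x'|+R|y-y'|\big\}. \tag{4.3}$$
By (4.2), there is $0\le\theta<1$ with $[(1-\lambda)I+\lambda N]w\le\theta w$ and $(R+S)w\le\theta w$. Hence
$$\|F(x,y)-F(x',y')\|_w\le\theta\max\{\|x-x'\|_w,\|y-y'\|_w\}.$$
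In particular, $x\mapsto F(x,x)$ is a contraction. By Banach's theorem it has a unique fixed point $u$, and by Lemma 3.1 this is the unique solution of (2.1). Comparing $u_{k+1}=F(u_k,u_{k+1})$ with $u=F(u,u)$, we get
$$\|u_{k+1}-u\|_w\le\theta\max\{\|u_k-u\|_w,\|u_{k+1}-u\|_w\}.$$
Since $\theta<1$, the second entry of the maximum can be dropped. ∎

Noor's theorem now follows by choosing $w$.

**THEOREM 4.2.** *Assume (4.1) and $\sigma(G)<1$. If $\lambda<\frac12$, assume also that*
$$d_i\notin(2,\ 2/\lambda-2)\quad\text{whenever the $i$-th row of $N$ is non-zero.} \tag{4.4}$$
*Then problem (2.1), with $T(u)=Mu+q$ and $C=[0,b]$, has exactly one solution $u$, and Algorithm 3.2 converges to it linearly from every starting point. If $u-m(u)<b$, and in particular if $C=\mathbb R^n_+$, then $u$ solves (2.2).*

PROOF. Let $e=(1,\dots,1)^T$ and $w=(I-G)^{-1}(I-R)^{-1}e$. The matrices $R$ and $G$ are non-negative, $R$ is nilpotent, and $\sigma(G)<1$. The two Neumann series therefore give $w\ge e$. Since $(I-R)(I-G)=I-R-S-2\lambda N$, we have
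$$(R+S)w+2\lambda Nw=w-e<w. \tag{4.5}$$
This gives the second inequality in (4.2).

The first inequality is trivial in a zero row of $N$. In any other row we have $S_{ii}=|1-\lambda d_i|\ge1-2\lambda$: this is automatic for $\lambda\ge\frac12$, and is (4.4) otherwise. So (4.5) yields
$$2\lambda(Nw)_i<(1-S_{ii})w_i\le2\lambda w_i .$$
Theorem 4.1 and Lemma 3.1 complete the proof. ∎

**Special Cases 4.1.** Condition (4.4) imposes nothing in each of the following cases.

(i) $\lambda\ge\frac12$. This includes the case $\lambda=1$ of Noor and Zarae [9].

(ii) $d_i\le2$ for all $i$. This includes the usual scaling $E_{ii}=1/M_{ii}>0$ with $\rho\le2$.

(iii) $m=0$ and $N=0$, which is the setting of Ahn [6,7].

The proof of the main theorem is now complete. The next example and two remarks explain how its statement differs from the one in [1].

**Example 4.1 (no excluded value can be admitted).** Let $\lambda<\frac12$, and let $d$ be any number in $(2,\,2/\lambda-2)$. Take
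$$n=1,\quad L=0,\quad \rho EM=d,\quad m(u)=u+1,\quad N=1,$$
with any $q$ and $b$. Then $G=2\lambda+|1-\lambda d|<1$. But $P_C\ge0$, so $u_{k+1}\ge u_k+\lambda$ and the iterates diverge. There is also no solution, because $u-m(u)=-1$. For instance, $\lambda=\frac14$, $\rho=4$, $E=M=1$ gives $G=\frac12$.

Assuming that a solution exists does not restore the statement. Take $\lambda=\frac18$, $\rho=8$, $E=M=1$, $L=q=0$, $m(u)=2u$ and $N=2$. Then $G=\frac12$ and $u=0$ is a solution. Yet $u_{k+1}\ge\frac98u_k$, so the iterates diverge from every $u_0>0$.

**Remark 4.1 (the vector estimates).** The proof of [1, Theorem 4.1] replaces
$$\widehat S=(1-\lambda)I+\lambda|I-\rho E(M-L)|$$
by $S$. We always have $\widehat S\ge S$, with equality exactly when $\lambda=1$ or all $d_i\le1$. Both cases are covered by Theorem 4.2.

In those cases $S\ge(1-\lambda)I$, so the right side of (4.3) is at most $(S+\lambda N)|x-x'|+R|y-y'|$. Since $(I-R)^{-1}\ge0$, we recover Noor's estimates
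$$|u_{k+1}-u_k|\le G|u_k-u_{k-1}|,\qquad |u_{k+1}-u|\le G|u_k-u|,$$
even with $\lambda N$ in place of $2\lambda N$.

For other parameters these estimates can fail. Take $n=1$, $m=0$, $N=L=0$, $\lambda=\frac12$, $\rho=2$ and $E=M=q=1$. Then $G=0$, while $u_k=2^{-k}u_0$ for $u_0>0$. Theorem 4.2 still applies here.

One could instead repair [1] by keeping $\widehat S$ in the definition of $G$. That version also follows from Theorem 4.1, for every $0<\lambda\le1$ and without (4.4). Indeed, (4.5) then holds with $\widehat S$ in place of $S$, and the inequalities $\widehat S\ge S$ and $\widehat S\ge(1-\lambda)I$ give (4.2).

**Remark 4.2 (the upper bounds).** In [1] the limit is called a solution of (2.2) even when $b$ is finite. Some qualification is necessary. For $n=1$, $m=0$, $N=L=0$, $\lambda=\rho=E=M=b=1$ and $q=-2$, we have $G=0$ and the limit is $1$. The only solution of (2.2) is $2$.

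We turn to the nonlinear problem. As before, it pays to estimate the obstacle and the projection together.

**THEOREM 4.3.** *Let $C$ be any non-empty closed convex set. Suppose that $\alpha>0$ and that, for all $x,x'$,*
$$(T(x)-T(x'),x-x')\ge\alpha\|x-x'\|^2,$$
$$\|T(x)-T(x')\|\le\beta\|x-x'\|,\qquad \|m(x)-m(x')\|\le\gamma\|x-x'\|.$$
*If*
$$\gamma^2<2\alpha\rho-\beta^2\rho^2, \tag{4.6}$$
*then (2.1) has exactly one solution $u$. For every $0<\lambda\le1$, Algorithm 3.1 satisfies*
$$\|u_{k+1}-u\|\le(1-\lambda+\lambda\kappa)\|u_k-u\|,\qquad \kappa=\sqrt{\gamma^2+1-2\alpha\rho+\beta^2\rho^2}<1 .$$

PROOF. Let $f(x)=m(x)+P_C[x-\rho T(x)-m(x)]$. Given $x$ and $x'$, put
$$g=x-x'-\rho(T(x)-T(x')),\qquad s=m(x)-m(x'),$$
and let $h$ be the difference of the two projections, so that $f(x)-f(x')=s+h$. Adding the inequalities (2.3) for the two projections gives $\|h\|^2\le(h,g-s)$. Therefore
$$\|s+h\|^2\le\|s\|^2+2(h,g)-\|h\|^2\le\|s\|^2+\|g\|^2\le\kappa^2\|x-x'\|^2,$$
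where the last step follows by expanding $\|g\|^2$. Thus $f$ is a contraction, and by Lemma 3.1 its fixed point $u$ is the unique solution of (2.1). Finally,
$$u_{k+1}-u=(1-\lambda)(u_k-u)+\lambda(f(u_k)-f(u)),$$
which gives the stated bound. ∎

**Special Cases 4.2.**

(i) The hypotheses of [1, Theorem 4.3] include $\gamma<\frac12$ and
$$|\rho-\alpha/\beta^2|<\beta^{-2}\sqrt{\alpha^2-4\beta^2(\gamma-\gamma^2)}.$$
After squaring, the latter reads $4\gamma(1-\gamma)<2\alpha\rho-\beta^2\rho^2$. Since $\gamma^2\le4\gamma(1-\gamma)$, condition (4.6) holds. So that theorem is contained in Theorem 4.3, with the solution understood in the sense of (2.1).

(ii) For $\rho=\alpha/\beta^2$, condition (4.6) becomes $\gamma<\alpha/\beta$. Existence and uniqueness under this condition are due to Nesterov and Scrimali [14]. Wachsmuth [15, Theorem 3.6] showed that, for $\alpha<\beta$, unique solvability can fail at $\gamma=\alpha/\beta$. Theorem 4.3 shows that the plain projection iteration converges throughout the range $\gamma<\alpha/\beta$.

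**CONCLUSION.** Over a box, one step of the relaxed projection method is a coordinatewise median. This reduces the convergence analysis to one scalar inequality, one choice of weight, and Banach's theorem. It proves Noor's criterion for $\frac12\le\lambda\le1$, and for smaller $\lambda$ under (4.4), where no excluded value can be admitted. For the linear method, we have not considered convex sets other than boxes.
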